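\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{raggedright}
{\LARGE\textbf{The Round Complexity of Large Cuts on\\ High-Girth Graphs of Large Degree}\par}
\end{raggedright}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent\textbf{Abstract.}
We ask how much each communication round is worth to a randomised distributed algorithm that looks for a \emph{large cut}. In $d$-regular graphs of girth at least $2t+2$, with $t$ fixed and $d\to\infty$, we show that the best $t$-round algorithms cut a fraction $1/2+(C_t+o(1))/\sqrt d$ of the edges, where $C_t$ is the value of an optimisation problem over a single $t$-step martingale. Our main result is that
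\[
 C_t=P_*-\frac{\kappa+o(1)}{t},\qquad \kappa=\frac12\Bigl(\int_0^1\sqrt{\gamma(s)}\,ds\Bigr)^2 .
\]
Here $P_*\approx0.7632$ is the Parisi constant and $\gamma$ is the zero-temperature order parameter of the Sherrington--Kirkpatrick model. Hence it takes $(\kappa+o(1))/\varepsilon$ rounds to get within $\varepsilon$ of $P_*$ in the large-degree limit. The proof uses the recent theorem that $\gamma$ is strictly increasing.

For one round we find that $C_1\approx0.3365$ is attained by the one-bit threshold algorithm of Hirvonen, Rybicki, Schmid, and Suomela (2014). Neither unlimited randomness nor quantum messages without prior entanglement can improve its cut fraction by more than $O(1/d)$.

\section{Introduction}

We study the trade-off between the \emph{running time} of a distributed algorithm and the \emph{size of the cut} that it finds. Our aim is to match good algorithms with bounds that hold for all algorithms.

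\subsection{Cuts and Rounds}

A \emph{cut} of a graph assigns a sign $\sigma_v\in\{-1,+1\}$ to each node $v$. Its \emph{weight} is the fraction of edges whose endpoints have different signs. Independent random signs give expected weight $1/2$ with no communication.

Let $\alpha_t(d)$ be the supremum of the expected weights that $t$-round randomised algorithms achieve in $d$-regular graphs of girth at least $2t+2$. For $t=1$ these are the triangle-free graphs. We put no limit on the number of random bits or on the size of the messages.

\subsection{One Round}

Shearer~\cite{shearer} showed that $\alpha_1(d)\ge1/2+0.176/\sqrt d$. Hirvonen, Rybicki, Schmid, and Suomela~\cite{hrss} raised the constant to $0.28125$ with the \emph{threshold algorithm}: each node picks a random sign, and flips it if at least $\tau$ neighbours picked the same sign. With the best $\tau$ the constant tends to about $0.3365$ as $d$ grows, which is more than the depth-one quantum algorithm QAOA achieves~\cite{hastings,mh}.

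The threshold algorithm came out of a computer search. The search showed that it is optimal for $d\le32$, among algorithms in which a node draws one bit and counts the bits of its neighbours. For unrestricted one-round algorithms with unbiased outputs, Barak and Marwaha~\cite{bm} proved that the constant is at most $1/\sqrt2\approx0.7071$. The optimal use of one round has recently been studied on cycles~\cite{flin,cycles}.

\subsection{Many Rounds}

Rounding a Gaussian wave function gives constants that tend to $2/\pi\approx0.6366$ as $t$ grows~\cite{lyons,bm,tpm}. At large degree no local algorithm can exceed the Parisi constant $P_*\approx0.76317$, because it describes the maximum cut of a random regular graph~\cite{dms}.

El Alaoui, Montanari, and Sellke~\cite{ams-local} showed that incremental message passing \cite{montanari,ams} approaches $P_*$ when first $d$ and then $t$ tends to infinity. They assumed that the order parameter $\gamma$ is strictly increasing. A proof of this assumption was recently given in~\cite{chen}, following work of Lopatto~\cite{lopatto} at positive temperature. These results identify the limit, but they do not say how many rounds are needed to get close to it.

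\subsection{Our Results}

We ask what the best algorithm achieves for a \emph{given} number of rounds. We first show that for every fixed $t\ge1$,
\begin{equation}\label{eq:intro1}
 \alpha_t(d)=\frac12+\frac{C_t+o(1)}{\sqrt d}\qquad\text{as }d\to\infty,
\end{equation}
where $C_t$ is the value of a problem that does not involve a graph. For $t=1$ we solve this problem exactly, and the solution is the threshold algorithm. It stays asymptotically optimal if the nodes may send quantum messages, provided that they start unentangled.

Our main result describes $C_t$ for large $t$:
\begin{equation}\label{eq:intro2}
 \lim_{t\to\infty}t\,(P_*-C_t)=\kappa=\frac12\Bigl(\int_0^1\sqrt{\gamma(s)}\,ds\Bigr)^2 .
\end{equation}
We also prove bounds that, with the known numerical value of $P_*$, read
\[
 0.236<\kappa<0.392,\qquad \frac{0.118}{t+1}\le P_*-C_t\le\frac1{t+1}\quad\text{for all }t\ge1 .
\]
For example, seven rounds are enough to beat $2/\pi$. The computations in~\cite{basso} pass this value with QAOA at depth eleven.

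One might have expected faster convergence, since the Gaussian wave algorithm approaches its own limit at rate $1/t^2$ \cite[Section~2.2]{ams-local}. The $1/t$ term is the cost of a delay. A change in the opinion of a node reaches its neighbours one round later, and by then they have become slightly harder to influence. We show that no algorithm avoids this cost, and that it is minimised by spacing the rounds with density proportional to $\sqrt\gamma$.

Section~\ref{sec:design} proves \eqref{eq:intro1} and solves the one-round problem. The proofs of \eqref{eq:intro2} and of the quantum bound are in the appendices. Section~\ref{sec:concl} discusses finite degrees and other extensions.

\section{Algorithm Design and Analysis}\label{sec:design}

We first explain how our approach relates to earlier ones. Then we translate algorithms into martingales, and martingales back into algorithms.

\subsection{Neighbourhood Graphs and Martingales in Prior Work}

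In~\cite{hrss}, an algorithm is viewed as a cut of a \emph{weighted neighbourhood graph}. The nodes of this graph are the possible local views, and the weight of a pair of views is the probability of seeing it at the two ends of an edge. In this language, $\alpha_t(d)$ is the maximum cut weight for radius-$t$ views. With one round and one bit there are $2d+2$ views. In our setting there is a continuum of them, so we need a different description.

The algorithms of \cite{montanari,ams,ams-local} build a martingale at each node, driven by nearly Gaussian sums of messages. Our starting point is that \emph{every} algorithm has such a martingale: the expected output of a node, given what it has seen so far. We will see that, to leading order, the increments of this martingale are the only things worth sending.

\subsection{Model of Distributed Computing}

The \emph{local data} of a node consist of a uniform random number in $[0,1]$ and a uniform random numbering of its $d$ ports. The data of different nodes are independent. All nodes run the same algorithm for $t$ synchronous rounds, so $\sigma_v$ is a function of the data within distance $t$ of $v$.

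If the girth is at least $2t+2$, the endpoints of an edge $\{u,v\}$ have the same joint view as in the infinite $d$-regular tree. Hence we work in the tree, and the expected weight of the cut is
\[
 \Pr[\sigma_u\ne\sigma_v]=\tfrac12-\tfrac12\E[\sigma_u\sigma_v].
\]

\begin{remark}
Our upper bounds also apply to worst-case guarantees with adversarial ports and identifiers, and with shared randomness. Indeed, we can fix the shared bits and choose the ports and identifiers at random in an arbitrarily large graph. Our algorithms need none of these resources.
\end{remark}

We write $\|\cdot\|$ for the $L^2$ norm and $\sd$ for the standard deviation. The standard normal density and distribution function are $\varphi$ and $\Phi$.

\subsection{Schemes}

A \emph{$t$-step scheme} consists of
\begin{itemize}[noitemsep]
\item a filtration $\F_0\subseteq\dots\subseteq\F_t$,
\item a martingale $M_0,\dots,M_t$ with values in $[-1,1]$, and
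\item standard normal variables $Z_1,\dots,Z_t$, where $Z_k$ is $\F_k$-measurable and independent of $\F_{k-1}$.
\end{itemize}
Put $M_{-1}=0$, $n_k=\|M_k-M_{k-1}\|$, and $a_k=\E[M_kZ_k]=\E[M_tZ_k]$. The \emph{value} of the scheme is
\[
 \sum_{k=1}^t n_{k-1}a_k ,
\]
and $C_t$ is the supremum of the values of all $t$-step schemes. Informally, $n_{k-1}$ is the size of the news that a node sends in round $k$, and $a_k$ is the strength of its response to the news that it receives.

It is enough to take the supremum over schemes with all $n_k>0$. To see this, replace $M_k$ by $(1-\varepsilon)M_k+\varepsilon(\eta_0+\dots+\eta_k)/(t+1)$, where $\eta_k$ is a fresh random sign revealed at step $k$, and let $\varepsilon\to0$. We may also round $M_t$ randomly to $\pm1$ without bias, as this does not change the value.

\subsection{From Algorithms to Schemes}

Let $\F_v^k$ be generated by the data within distance $k$ of $v$, and let $\F_v^{-1}$ be trivial. A \emph{local variable} $X=(X_v)$ is obtained by applying the same bounded measurable rule to a finite-radius neighbourhood of each node, consistently with the automorphisms of the tree. Its \emph{layers} are
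\[
 X_v^k=\E[X_v\mid\F_v^k]-\E[X_v\mid\F_v^{k-1}],\qquad k\ge0 .
\]
Their norms $\|X^k\|$ do not depend on $v$, and $\sum_k\|X^k\|^2=\sd(X)^2$.

The first lemma shows that neighbours are correlated mainly through consecutive layers. Part~(c) is a form of the known correlation decay for local algorithms~\cite{bsv}.

\begin{lemma}\label{lem:layers}
Let $X$ and $Y$ be local variables, and let $\{u,v\}$ be an edge.
\begin{enumerate}[label=(\alph*),noitemsep]
\item We have $\E[X_u^jY_v^k]=0$ if $|j-k|\ge2$, and $|\E[X_u^kY_v^k]|\le\|X^k\|\,\|Y^k\|/d$.
\item For $k\ge1$ and $w\sim v$, let $\xi_w=X_w^{k-1}-\E[X_w^{k-1}\mid\F_v^{k-1}]$, and let $S=d^{-1/2}\sum_{w\sim v}\xi_w$. Given $\F_v^{k-1}$, the $\xi_w$ are independent and centred. Moreover,
\[
 \E[X_u^{k-1}Y_v^k]=\E[SY_v^k]/\sqrt d .
\]
\item The average of $X$ over the neighbours of $v$ has standard deviation at most $3\sd(X)/\sqrt d$.
\end{enumerate}
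\end{lemma}

\begin{proof}
(a) If $k\ge j+2$, then $X_u^j$ is $\F_v^{k-1}$-measurable and hence orthogonal to $Y_v^k$. The case $j\ge k+2$ is symmetric. The layers $X_u^0$ and $Y_v^0$ are independent and centred.

Now let $j=k\ge1$. For $w\sim u$ put $P_w=\E[X_u^k\mid\F_u^{k-1},\F_w^{k-1}]$. Given $\F_u^{k-1}$, these $d$ variables are centred and depend on disjoint sets of nodes, so they are orthogonal. They have equal norms, and $\E[X_u^kP_w]=\|P_w\|^2$. Bessel's inequality gives $\|P_v\|\le\|X^k\|/\sqrt d$. In the same way, $P'=\E[Y_v^k\mid\F_u^{k-1},\F_v^{k-1}]$ has norm at most $\|Y^k\|/\sqrt d$. The radius-$k$ balls of $u$ and $v$ intersect in the union of their radius-$(k-1)$ balls. Hence $\E[X_u^kY_v^k]=\E[P_vP']$, and the bound follows.

(b) Given $\F_v^{k-1}$, the variable $\xi_w$ depends only on the nodes at distance $k$ from $v$ in the branch of $w$. These sets are disjoint. As $Y_v^k$ is orthogonal to all $\F_v^{k-1}$-measurable variables, symmetry gives $\E[\xi_wY_v^k]=\E[X_u^{k-1}Y_v^k]$ for each $w$. Now sum over $w$.

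(c) In (b) we have $\|S\|\le\|X^{k-1}\|$. Summing over all pairs of layers and applying Cauchy--Schwarz, we get
\[
 |\Cov(X_u,Y_v)|\le\bigl(2/\sqrt d+1/d\bigr)\sd(X)\sd(Y).
\]
If $Y_v$ is the average of $X$ over the neighbours of $v$, the left side is $\sd(Y)^2$.
\end{proof}

Next we replace $S$ by a Gaussian. For a random variable $Y\in[-1,1]$ with quantile function $Q$, let
\[
 b(Y)=\int_0^1Q(p)\,\Phi^{-1}(p)\,dp\in[0,1].
\]
This is $\E[YZ]$ when $Y$ is coupled monotonically with a standard normal $Z$.

\begin{lemma}\label{lem:gauss}
Let $S$ be a sum of independent centred variables, each at most $\delta$ in absolute value. Then any random variable $Y\in[-1,1]$ satisfies $|\E[SY]|\le\sd(S)\,b(Y)+\delta$.
\end{lemma}

\begin{proof}
Let $s=\sd(S)$; we may assume $s>0$. Let $R$ be the quantile function of $S$. The mean central limit theorem~\cite{goldstein} states that $\int_0^1|R-s\Phi^{-1}|$ is at most $s^{-2}$ times the sum of the absolute third moments of the summands. This is at most $\delta$. The rearrangement inequality now gives $\E[SY]\le\int_0^1RQ\le s\,b(Y)+\delta$. The same holds for $-S$.
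\end{proof}

\begin{lemma}\label{lem:upper}
The output of any $t$-round algorithm satisfies $\frac12|\Cov(\sigma_u,\sigma_v)|\le C_t/\sqrt d+6t/d$ on each edge $\{u,v\}$.
\end{lemma}

\begin{proof}
Let $M_k=\E[\sigma_v\mid\F_v^k]$. For $k\ge1$, let $b_k$ be the value of $b$ for the conditional law of $M_k$ given $\F_v^{k-1}$. With a fresh uniform variable $V_k$ to break ties, define $Z_k$ so that, given $\F_v^{k-1}$, it is standard normal and coupled monotonically with $M_k$. Let $\F_k$ be generated by $\F_v^k$ and $V_1,\dots,V_k$. This is a scheme, and $a_k=\E b_k\ge0$.

Let $S_k$ be the sum in Lemma~\ref{lem:layers}(b) for $X=\sigma$. We have $\E[S_k\sigma_v^k]=\E[S_kM_k]$, so parts (a) and (b) give
\begin{equation}\label{eq:cov}
 |\Cov(\sigma_u,\sigma_v)|\le\frac1d+\frac2{\sqrt d}\sum_{k=1}^t|\E[S_kM_k]| .
\end{equation}
Fix $k$. Since $\F_w^{k-2}\subseteq\F_v^{k-1}$, the variable $\xi_w$ is the difference between $\E[\sigma_w\mid\F_w^{k-1}]$ and its conditional expectation given $\F_v^{k-1}$. Thus $|\xi_w|\le2$. Let $s^2$ be the conditional variance of $S_k$ given $\F_v^{k-1}$. Applying Lemma~\ref{lem:gauss} conditionally,
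\[
 |\E[S_kM_k]|\le\E[s\,b_k]+2/\sqrt d .
\]

An algorithm could try to make $s$ large exactly when $b_k$ is large. We show that this gains little. Let $\nu=\|\sigma^{k-1}\|\le n_{k-1}$; we may assume $\nu>0$, since otherwise $S_k=0$. Let $H$ be the average of $(\sigma_w^{k-1})^2$ over $w\sim v$. Then $s^2\le\E[H\mid\F_v^{k-1}]$ and $\E H=\nu^2$. As $|\sigma_w^{k-1}|\le2$, Lemma~\ref{lem:layers}(c) gives $\sd(H)\le6\nu/\sqrt d$. From $s-\nu\le(s^2-\nu^2)/(2\nu)$ we get $\E(s-\nu)_+\le3/\sqrt d$. Therefore
\[
 |\E[S_kM_k]|\le n_{k-1}a_k+5/\sqrt d .
\]
Substituting this in \eqref{eq:cov} proves the claim.
\end{proof}

\subsection{From Schemes to Algorithms}

For the converse we use non-backtracking message passing, as in~\cite{ams-local}. We send the whole martingale increment, including its nonlinear part. This lets us implement an arbitrary scheme with one round per step.

\begin{lemma}\label{lem:lower}
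For fixed $t$ and $d\to\infty$, we have $\alpha_t(d)\ge1/2+(C_t-o(1))/\sqrt d$.
\end{lemma}

\begin{proof}
Take a scheme with all $n_k>0$. By sampling each $M_k$ from its conditional law given $M_0,\dots,M_{k-1},Z_1,\dots,Z_k$, we may assume that
\[
 M_k=f_k(U_0,\dots,U_k,Z_1,\dots,Z_k),
\]
where the $U_j$ are uniform and all $U_j$ and $Z_j$ are independent.

We make two further changes, both of which preserve the martingale property. First, replace $f_k(u,z)$ by $\E f_k(u,\lambda z+\sqrt{1-\lambda^2}\,Z')$, where $Z'$ is a standard normal vector and $\lambda<1$. Now all derivatives in $z$ are bounded, and the value converges to the original one as $\lambda\to1$. Second, replace $f_k(u,z)$ by $\eta f_k(u,\eta z)$, where $\eta$ is a random sign revealed at step $0$. This does not change $n_k$ or $a_k$. Write $U=(\eta,U_0,\dots,U_t)$ and $f_{-1}=0$. The functions $g_k=(f_k-f_{k-1})/n_k$ are orthonormal when $z$ is standard normal.

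In the algorithm, each node $v$ draws its own copy $U_v$ of $U$. In round $k=1,\dots,t$ it sends to each neighbour $w$ the number
\[
 m^{k}_{v\to w}=g_{k-1}(U_v,z_{v\to w}),\qquad\text{where}\quad
 z^j_{v\to w}=-\frac1{\sqrt d}\sum_{u\sim v,\ u\ne w}m^{j}_{u\to v}.
\]
This is possible because $g_{k-1}$ uses only the coordinates $j<k$. Let $z_v$ be defined by the same sums over all neighbours. After round $t$, node $v$ outputs a random sign with mean $f_t(U_v,z_v)$.

Flipping all signs $\eta_v$ negates every message and every $f_t(U_v,z_{v\to w})$, so these have mean zero. The vector $z_{v\to w}$ is independent of $U_v$. We claim that it converges in law to a standard normal vector. Suppose that this holds for the first $k-1$ coordinates. Then the covariance matrix of $(m^1_{u\to v},\dots,m^k_{u\to v})$ tends to the identity. For different $u\sim v$ these vectors are independent, identically distributed, centred, and bounded. The central limit theorem gives the claim for the first $k$ coordinates.

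Consider an edge $\{u,v\}$. By Taylor's theorem,
\[
 f_t(U_u,z_u)=f_t(U_u,z_{u\to v})-\frac1{\sqrt d}\sum_{k=1}^t\partial_kf_t(U_u,z_{u\to v})\,g_{k-1}(U_v,z_{v\to u})+O(1/d),
\]
and likewise with $u$ and $v$ exchanged. The pairs $(U_u,z_{u\to v})$ and $(U_v,z_{v\to u})$ are independent and have the same law. Multiplying the two expansions, we get
\[
 \E[\sigma_u\sigma_v]=-\frac2{\sqrt d}\sum_{k=1}^t\E[\partial_kf_t]\,\E[f_tg_{k-1}]+O(1/d),
\]
with all functions evaluated at $(U_u,z_{u\to v})$. As $d\to\infty$, the second factor tends to $n_{k-1}$. The first tends to $a_k$, by Gaussian integration by parts.
\end{proof}

As $\E[\sigma_u\sigma_v]\ge\Cov(\sigma_u,\sigma_v)$, Lemmas \ref{lem:upper} and~\ref{lem:lower} give the following.

\begin{theorem}\label{thm:scheme}
For all $t\ge1$ and $d\ge2$ we have $\alpha_t(d)\le1/2+C_t/\sqrt d+6t/d$. For each fixed $t$,
\[
 \lim_{d\to\infty}\sqrt d\,\bigl(\alpha_t(d)-\tfrac12\bigr)=C_t .
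\]
\end{theorem}

\subsection{One Round}

For $m=2\Phi(\theta)-1$ define $J(m)=2\varphi(\theta)$, and let $J(\pm1)=0$. If $Y\in[-1,1]$ has mean $m$ and $Z$ is standard normal, then $\E[Y(Z+\theta)]\le\E|Z+\theta|=2\varphi(\theta)+\theta m$. Hence
\begin{equation}\label{eq:J}
 \E[YZ]\le J(\E Y),
\end{equation}
with equality for $Y=\sign(Z+\theta)$.

\begin{theorem}\label{thm:one}
We have
\[
 C_1=\max_{\theta\ge0}\,2\varphi(\theta)\bigl(2\Phi(\theta)-1\bigr)\approx0.3365 .
\]
If $\theta\approx0.877$ is the maximiser, then the threshold algorithm with $\tau=\lceil(d+\theta\sqrt d)/2\rceil$ has expected weight $\alpha_1(d)-O(1/d)$.
\end{theorem}

\begin{proof}
The function $J$ is even, and $J'(m)=-\theta$. Hence the derivative of $q\mapsto J(\sqrt q)$ at $q=m^2$ is $-\theta/(2m)$. This is decreasing in $\theta>0$, because $\Phi$ is concave there. So $q\mapsto J(\sqrt q)$ is concave, and by Jensen's inequality any random $M\in[-1,1]$ satisfies
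\begin{equation}\label{eq:jensen}
 \|M\|\,\E J(M)\le\|M\|\,J(\|M\|)\le\max_m mJ(m).
\end{equation}
In a one-step scheme, \eqref{eq:J} applied conditionally on $\F_0$ gives $a_1\le\E J(M_0)$. Thus $C_1\le\max_m mJ(m)$. Equality holds for $M_0=m\eta$ and $M_1=\sign(Z_1+\theta\eta)$, where $\eta$ is a random sign.

By \cite[Lemma~3]{hrss}, the threshold algorithm with $\tau>d/2$ has expected weight
\[
 \frac12+\frac1{2^{d-1}}\binom{d-1}{\tau-1}\cdot\frac1{2^{d-1}}\sum_{i=d-\tau+1}^{\tau-1}\binom{d-1}{i}.
\]
By the normal approximation of the binomial distribution, the two factors are $2\varphi(\theta)/\sqrt d+O(1/d)$ and $2\Phi(\theta)-1+O(1/\sqrt d)$. The weight is therefore $1/2+C_1/\sqrt d+O(1/d)$, and Theorem~\ref{thm:scheme} completes the proof.
\end{proof}

Note that $\theta/2$ agrees with the coefficient $0.439$ that was fitted to data in~\cite{hrss}.

In a \emph{one-round quantum algorithm}, each node prepares a joint state of a memory register and $d$ message registers, all of arbitrary finite dimension. It sends one message register through each port. It then obtains its output by measuring its memory together with the registers that it received. All nodes follow the same procedure, and different nodes are initially unentangled.

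\begin{theorem}\label{thm:quantum}
In $d$-regular triangle-free graphs, any one-round quantum algorithm has expected weight at most $1/2+C_1/\sqrt d+6/d$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:quantum}.
\end{proof}

\subsection{Many Rounds}

Let $\gamma\colon[0,1)\to[0,\infty)$ be nondecreasing, right-continuous, and integrable. Let $\Psi$ solve the Parisi equation
\begin{equation}\label{eq:pde}
 \Psi_s+\tfrac12\bigl(\Psi_{xx}+\gamma(s)\Psi_x^2\bigr)=0,\qquad\Psi(1,x)=|x| .
\end{equation}
The Parisi constant $P_*$ is the minimum of $\Psi(0,0)-\frac12\int_0^1s\gamma(s)\,ds$ over all such $\gamma$ \cite{ac}. The minimiser is unique \cite[Theorem~4]{chl}. From now on, $\gamma$ is the minimiser and $\Psi$ is the corresponding solution.

\begin{theorem}\label{thm:main}
For every $t\ge1$,
\begin{equation}\label{eq:allt}
 \frac{1-P_*}{2(t+1)}\le P_*-C_t\le\frac1{t+1}.
\end{equation}
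Moreover,
\[
 \lim_{t\to\infty}t\,(P_*-C_t)=\kappa=\frac12\Bigl(\int_0^1\sqrt{\gamma(s)}\,ds\Bigr)^2,
\]
and $1-P_*\le\kappa\le\frac12\bigl(\frac65-P_*\bigr)\ln6$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In particular, the least $t$ with $C_t\ge P_*-\varepsilon$ is $(\kappa+o(1))/\varepsilon$ as $\varepsilon\to0$.

\section{Conclusions}\label{sec:concl}

At large degree, the search for a heavy cut in the radius-$t$ neighbourhood graph reduces to the choice of one bounded martingale with $t$ steps. This let us identify the best use of one round and the value of each additional round. The proofs have two further consequences.
\begin{enumerate}
\item The lower bound on the number of rounds holds at finite degrees. Suppose that $d\ge\varepsilon^{-4}$ and $t+1\le1/(20\varepsilon)$. Then $P_*-C_t\ge2\varepsilon$ by \eqref{eq:allt}, and $6t/\sqrt d<\varepsilon$. By Theorem~\ref{thm:scheme}, no $t$-round algorithm reaches weight $1/2+(P_*-\varepsilon)/\sqrt d$.
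\item The same constants govern \emph{small} balanced cuts. Lemma~\ref{lem:upper} is two-sided, and we can reverse the sign of the sums in Lemma~\ref{lem:lower}. Hence the infimum of the expected weights of $t$-round algorithms with unbiased outputs is $1/2-(C_t+o(1))/\sqrt d$.
\end{enumerate}
We do not know whether quantum algorithms obey the bound $C_t$ for $t\ge2$. Even for $t=1$, Theorem~\ref{thm:quantum} does not cover circuits such as QAOA, which apply joint gates to neighbouring nodes. The weaker bound of~\cite{bm} does apply to such circuits.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof has three parts:
\begin{enumerate}[noitemsep]
\item Find an exact formula for the amount by which a continuous-time martingale falls short of $P_*$.
\item Build good schemes by sampling the optimal martingale at suitable times.
\item Embed an arbitrary scheme in continuous time, and bound its loss with the formula.
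\end{enumerate}
We need the following results on the minimiser.

\begin{fact}\label{fact:parisi}
\leavevmode
\begin{enumerate}[label=(\roman*),noitemsep]
\item The function $\Psi$ is even, convex, and $1$-Lipschitz in $x$, and $\Psi(s,\cdot)\to|\cdot|$ uniformly as $s\to1$. For $T<1$, its $x$-derivatives of every positive order are bounded and continuous on $[0,T]\times\mathbb R$ \textup{\cite[Section~2.1]{chl}}.
\item The function $\gamma$ is continuous and strictly increasing, and $\gamma(0)=0$ \textup{\cite[Theorem~1.3]{chen}}.
\item Let $B$ be a standard Brownian motion, and let $dX^*_s=\gamma(s)\Psi_x(s,X^*_s)\,ds+dB_s$ with $X^*_0=0$. Then $\E\Psi_x(s,X^*_s)^2=s$ on the support of $d\gamma$ \textup{\cite[Proposition~3]{chl}}, and hence on all of $[0,1)$.
\end{enumerate}
\end{fact}

By (i) and (ii), equation \eqref{eq:pde} holds classically for $s<1$ and may be differentiated in $x$. The next lemma is the duality argument of \cite{ac,ams}, with the remainder terms kept.

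\begin{lemma}\label{lem:identity}
Let $B$ be a Brownian motion and let $M(s)\in[-1,1]$, $0\le s\le1$, be a right-continuous martingale in the same filtration. Put $X_s=B_s+\int_0^s\gamma(r)M(r)\,dr$ and $D_s=M(s)-\Psi_x(s,X_s)$. Then
\[
\begin{split}
 P_*-\E[M(1)B_1]={}&\E\bigl[|X_1|-M(1)X_1\bigr]\\
 &+\frac12\int_0^1\gamma(s)\bigl(\E M(s)^2-s\bigr)\,ds+\frac12\int_0^1\gamma(s)\E D_s^2\,ds .
\end{split}
\]
\end{lemma}

\begin{proof}
By It\^o's formula and \eqref{eq:pde}, the drift of $\Psi(s,X_s)$ is $\gamma(M\Psi_x-\frac12\Psi_x^2)=\frac12\gamma(M^2-D^2)$. Integrating up to $T$ and letting $T\to1$, we get
\[
 \E|X_1|=\Psi(0,0)+\frac12\int_0^1\gamma(s)\bigl(\E M(s)^2-\E D_s^2\bigr)\,ds .
\]
The martingale property gives $\E[M(1)X_1]=\E[M(1)B_1]+\int_0^1\gamma(s)\E M(s)^2\,ds$. Subtract, and use $\Psi(0,0)=P_*+\frac12\int_0^1s\gamma(s)\,ds$.
\end{proof}

Let $M^*(s)=\Psi_x(s,X_s^*)$ and $w_s=\Psi_{xx}(s,X_s^*)\ge0$. We have $M^*(0)=0$, and It\^o's formula gives
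\[
 dM^*=w\,dB,\qquad dw=-\gamma w^2\,ds+\Psi_{xxx}\,dB .
\]
Differentiating Fact~\ref{fact:parisi}(iii) shows that $\E w_s^2=1$. As $w_0$ is deterministic, $w_0=1$. Hence
\[
 \chi(s):=\E w_s=1-\int_0^s\gamma\in[0,1].
\]
By convexity, $M^*(1)=\lim_{s\to1}M^*(s)$ equals $\sign X_1^*$ whenever $X_1^*\ne0$. So all three terms in Lemma~\ref{lem:identity} vanish for $M=M^*$, and
\begin{equation}\label{eq:moments}
 P_*=\E[M^*(1)B_1]=\int_0^1\chi,\qquad\int_0^1(1-s)\gamma(s)\,ds=1-P_*,\qquad\int_0^1\gamma\le1 .
\end{equation}

This already gives the bounds on $\kappa$. As $\gamma$ is increasing,
\[
 \kappa=\iint_{s<s'}\sqrt{\gamma(s)\gamma(s')}\,ds\,ds'\ge\int_0^1(1-s)\gamma(s)\,ds=1-P_* .
\]
By Cauchy--Schwarz,
\[
 2\kappa\le\int_0^1\bigl(\tfrac65-s\bigr)\gamma(s)\,ds\int_0^1\frac{ds}{\frac65-s}\le\bigl(\tfrac65-P_*\bigr)\ln6 .
\]

\begin{lemma}\label{lem:achieve}
We have $P_*-C_t\le1/(t+1)$ and $\limsup_{t\to\infty}t(P_*-C_t)\le\kappa$.
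\end{lemma}

\begin{proof}
Choose $0=s_0<\dots<s_{t+1}=1$. For $0\le k\le t$, let $h_k=s_{k+1}-s_k$, and let $\chi_k$ be the average of $\chi$ over $[s_k,s_{k+1}]$. Consider the scheme
\[
 M_k=M^*(s_{k+1}),\qquad Z_k=(B_{s_{k+1}}-B_{s_k})/\sqrt{h_k},
\]
where $\F_k$ is generated by $B$ up to time $s_{k+1}$. It has $n_k=\sqrt{h_k}$ and $a_k=\chi_k\sqrt{h_k}$. Put $h_{-1}=0$. By \eqref{eq:moments}, its value $V$ satisfies
\[
 P_*-V=\sum_{k=0}^t\chi_k\bigl(h_k-\sqrt{h_{k-1}h_k}\bigr).
\]
With equal steps this is $\chi_0/(t+1)$, which proves the first claim. In general, summation by parts gives
\begin{equation}\label{eq:parts}
 2(P_*-V)=\sum_{k=0}^{t-1}h_k(\chi_k-\chi_{k+1})+h_t\chi_t+\sum_{k=0}^t\chi_k\bigl(\sqrt{h_k}-\sqrt{h_{k-1}}\bigr)^2 .
\end{equation}

To make the last two terms negligible, we let the steps shrink gradually at both ends. Fix $0<\varepsilon<1$ and a smooth positive probability density $p_0$ on $[0,1]$. Let
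\[
 p(s)=(1-\varepsilon)p_0(s)+\varepsilon c\,\bigl(s(1-s)\bigr)^{-2/3},
\]
where $c$ makes $p$ a probability density. Let $Q$ be its quantile function, and take $s_k=Q(k/(t+1))$.

The function $\psi=\sqrt{Q'}=p(Q)^{-1/2}$ vanishes at $0$ and $1$. Its derivative $-\frac12p'(Q)\,p(Q)^{-5/2}$ is bounded. By the mean value theorem, $\sqrt{(t+1)h_k}$ is a value of $\psi$ on $[\frac k{t+1},\frac{k+1}{t+1}]$. Hence $\sqrt{h_k}-\sqrt{h_{k-1}}=O(t^{-3/2})$ uniformly for $0\le k\le t$, and $h_t=O(t^{-3})$. The last two terms of \eqref{eq:parts} are therefore $O(t^{-2})$.

For the first term, write $\chi_k=\chi(x_k)$ with $x_k\in[s_k,s_{k+1}]$. Then $\chi_k-\chi_{k+1}=\int_{x_k}^{x_{k+1}}\gamma$. Also, $(t+1)h_k$ is a value of $1/p$ on $[s_k,s_{k+1}]$, and $1/p$ is uniformly continuous. Thus
\[
 \lim_{t\to\infty}2t(P_*-V)=\int_0^1\frac\gamma p\le\frac1{1-\varepsilon}\int_0^1\frac\gamma{p_0}.
\]
Finally, let $q_L$ be $\sqrt\gamma$ truncated to $[1/L,L]$. We can choose $p_0$ uniformly close to $q_L/\int q_L$. By dominated convergence, $\int q_L\cdot\int\gamma/q_L\to2\kappa$ as $L\to\infty$. Letting $\varepsilon\to0$ proves the second claim.
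\end{proof}

It remains to bound the loss of an arbitrary scheme from below.

\paragraph{Embedding a scheme.}
Take a scheme of value $V$ with all $n_k>0$ and $|M_t|=1$. Let $r_0=0$ and $r_k=\E M_{k-1}^2$ for $1\le k\le t+1$. The intervals $I_k=[r_{k-1},r_k]$ partition $[0,1]$, and $I_k$ has length $\delta_k=n_{k-1}^2$.

Let $Z_{t+1}$ be a fresh standard normal variable. Construct $B$ by giving it the increment $n_{k-1}Z_k$ over $I_k$ and interpolating with independent Brownian bridges. For $r_{k-1}\le s<r_k$, let $\G_s$ be generated by $\F_{k-1}$ and the path of $B$ up to time $s$. Let $\G_1$ be generated by $\F_t$ and the whole path. The variables $Z_k,\dots,Z_{t+1}$ are mutually independent and jointly independent of $\F_{k-1}$. Hence $B$ is a Brownian motion in this filtration.

Complete the filtration, and let $M(s)$ be a right-continuous version of $\E[M_t\mid\G_s]$. Then $\E[M(1)B_1]=V$. The bridges are independent of $\F_t$, so $M(r_{k-1})=M_{k-1}$. In particular, the second moment of $M$ at the \emph{start} of $I_k$ is already $r_k$. This is where the one-round delay appears. For $s\in I_k$ we get
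\begin{equation}\label{eq:ahead}
 \E M(s)^2-s=(r_k-s)+\E\bigl(M(s)-M(r_{k-1})\bigr)^2\ge0 .
\end{equation}
By Lemma~\ref{lem:identity},
\begin{equation}\label{eq:loss}
 2(P_*-V)\ge\int_0^1\gamma(s)\bigl(\E M(s)^2-s\bigr)\,ds+\int_0^1\gamma(s)\E D_s^2\,ds .
\end{equation}

\paragraph{Every \boldmath$t$.}
For $x\in[0,1)$, the points $r_k$ split $[x,1]$ into at most $t+1$ intervals. By \eqref{eq:ahead}, an interval of length $\ell$ contributes at least $\ell^2/2$ to $\int_x^1(\E M(s)^2-s)\,ds$. So this integral is at least $(1-x)^2/(2(t+1))$. Integrate against $d\gamma(x)$, and use \eqref{eq:loss} and \eqref{eq:moments}:
\[
 2(P_*-V)\ge\frac1{t+1}\int_0^1(1-s)\gamma(s)\,ds=\frac{1-P_*}{t+1}.
\]
Together with Lemma~\ref{lem:achieve}, this proves \eqref{eq:allt}.

\paragraph{Large \boldmath$t$.}
For the sharp constant we also need the second term of \eqref{eq:ahead}. We will show that a nearly optimal martingale gains variance at nearly unit speed, even within the short intervals $I_k$.

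For each $t$, choose a scheme as above with $V\ge C_t-t^{-2}$. Then $P_*-V=O(1/t)$, so both integrals in \eqref{eq:loss} are $O(1/t)$. An interval $I_k$ of length at least $\delta$ contributes at least $\int_0^\delta\gamma(s)(\delta-s)\,ds>0$ to the first integral. Hence
\begin{equation}\label{eq:stable}
 \max_k\delta_k\to0,\qquad\int_0^1\gamma(s)\E D_s^2\,ds=O(1/t).
\end{equation}
By Cauchy--Schwarz, $W=\int_0^1\gamma(s)|D_s|\,ds$ satisfies $\E W^2=O(1/t)$.

Fix $0<T<T'<1$ and $0<\varepsilon<1/2$. Let $K$ bound $|\Psi_{xx}|$ and $|\Psi_{xxx}|$ for $s\le T'$, and put $y_s=\Psi_{xx}(s,X_s)$. Drive $X^*$ by the same Brownian motion $B$. For $s\le T$ we have
\[
 |X_s-X_s^*|\le W+K\int_0^s\gamma(r)|X_r-X_r^*|\,dr .
\]
Gr\"onwall's inequality gives $|y_s-w_s|\le Ke^KW$. Therefore
\begin{equation}\label{eq:speed}
 \E y_s^2\to1\quad\text{uniformly on }[0,T].
\end{equation}

By It\^o's formula, $d\Psi_x(s,X_s)=\gamma yD\,ds+y\,dB$. Since $\Psi_x(0,0)=0$, the martingale
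\[
 N_s=M(s)-\int_0^sy_r\,dB_r\quad\text{satisfies}\quad N_s=D_s+\int_0^s\gamma(r)y_rD_r\,dr
\]
for $s\le T'$. As $\gamma(T)>0$, by \eqref{eq:stable} there is an $s\in[T,T']$ with $\E D_s^2=O(1/t)$. For this $s$ we have $\E N_T^2\le\E N_s^2=O(1/t)$.

Call $k$ \emph{early} if $I_k\subseteq[0,T]$, and let $e_k=\E(N_{r_k}-N_{r_{k-1}})^2$ for early $k$. Martingale increments are orthogonal, so
\begin{equation}\label{eq:ek}
 \sum_{k\text{ early}}e_k\le\E N_T^2=O(1/t).
\end{equation}
Let $k$ be early and $s\in I_k$. Split $M(s)-M(r_{k-1})$ into the increment of $\int y\,dB$ and the increment of $N$. The second part has second moment at most $e_k$. Using \eqref{eq:speed} and $(a+b)^2\ge(1-\varepsilon)a^2-b^2/\varepsilon$, for all large $t$ we get
\[
 \E\bigl(M(s)-M(r_{k-1})\bigr)^2\ge(1-2\varepsilon)(s-r_{k-1})-e_k/\varepsilon .
\]
By \eqref{eq:ahead}, it follows that $\E M(s)^2-s\ge(1-2\varepsilon)\delta_k-e_k/\varepsilon$ throughout $I_k$.

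Let $\Gamma_k=\int_{I_k}\gamma$. For early $k$ we have $\Gamma_k\le\gamma(T)\delta_k$, so \eqref{eq:stable} and \eqref{eq:ek} give $\sum_{k\text{ early}}\Gamma_ke_k=o(1/t)$. The remaining intervals make a nonnegative contribution to \eqref{eq:loss}. Hence
\[
 2(P_*-V)\ge(1-2\varepsilon)\sum_{k\text{ early}}\delta_k\Gamma_k-o(1/t).
\]
There are at most $t+1$ early intervals, and they cover $[0,T-o(1)]$. Two applications of Cauchy--Schwarz give
\[
 \sum_{k\text{ early}}\delta_k\Gamma_k\ge\sum_{k\text{ early}}\Bigl(\int_{I_k}\sqrt\gamma\Bigr)^2\ge\frac1{t+1}\Bigl(\int_0^{T-o(1)}\sqrt\gamma\Bigr)^2 .
\]
Let $t\to\infty$, and then let $\varepsilon\to0$ and $T\to1$. We obtain $\liminf t(P_*-C_t)\ge\kappa$, which matches Lemma~\ref{lem:achieve}. \qed

\section{Proof of Theorem~\ref{thm:quantum}}\label{app:quantum}

The idea is that information which a node gives to many neighbours at once is effectively classical. The same principle underlies the results on quantum Darwinism in~\cite{bph}. Here we need it for only one observable, and our estimate does not depend on the dimensions.

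Let $\Omega$ be the state that a node prepares on its memory $R$ and its messages $Q_1,\dots,Q_d$. We may assume that all messages have the same dimension. Let $F$, with $-I\le F\le I$, be the observable whose expectation is the expected output. It acts on $R$ and the $d$ incoming registers. As the ports are random, an incoming register is in state $\rho=\frac1d\sum_i\Omega_{Q_i}$.

\paragraph{The leading term.}
Let $F_0$ be the operator on $R$ obtained from $F$ by averaging all incoming registers against $\rho$. Let $F_0+L_j$ be obtained by averaging all of them except the $j$th. Then $L_j$ acts on $R$ and the $j$th register, and it averages to zero over that register.

For the semi-inner product $\langle A,A'\rangle=\tr[(\Omega_R\otimes\rho^{\otimes d})A^*A']$, the $L_j$ are orthogonal and $\langle L_j,F\rangle=\langle L_j,L_j\rangle$. Bessel's inequality gives
\begin{equation}\label{eq:qbessel}
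 \sum_{j=1}^d\tr[(\Omega_R\otimes\rho)L_j^2]\le1 .
\end{equation}
Let $\ell_j$ be obtained from $L_j$ by averaging $R$ against $\Omega_R$. Regard each $\ell_j$ as an observable on a single message register, and let $\ell=d^{-1/2}\sum_j\ell_j$. Then $\tr\rho\ell=0$. By Cauchy--Schwarz and \eqref{eq:qbessel}, we also have $\tr\rho\ell^2\le\sum_j\tr\rho\ell_j^2\le1$.

Consider an edge $\{u,v\}$ with port $i$ at $u$ and port $j$ at $v$. The graph is triangle-free, so the other messages to $u$ and $v$ come from distinct nodes. Averaging over them, $\E[\sigma_u\sigma_v]$ is the mean over $i$ and $j$ of the expectation of $(F_0+L_i)_u\otimes(F_0+L_j)_v$.

The term $F_0\otimes F_0$ contributes $(\tr\Omega_RF_0)^2\ge0$. The term $L_i\otimes L_j$ is bounded below by $-\frac12(L_i^2\otimes I+I\otimes L_j^2)$, so its mean is at least $-1/d$ by \eqref{eq:qbessel}. The two mixed terms have equal means, and we get
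\begin{equation}\label{eq:qlead}
 \E[\sigma_u\sigma_v]\ge-\frac1d+\frac{2g}{\sqrt d},\qquad g=\frac1d\sum_{i=1}^d\tr[\Omega_{RQ_i}(F_0\otimes\ell)].
\end{equation}

\paragraph{A classical summary.}
Prepare $\Omega$ and put the messages in random order. Measure $F_0$ on the memory and $\ell$ on each message. The outcomes $X\in[-1,1]$ and $Y_1,\dots,Y_d$ have a joint law that is invariant under permutations of the $Y_i$. We have $\E Y_i=0$, $\E Y_i^2\le1$, and $g=\E[XY_d]$.

Let $h=\lfloor d/2\rfloor$ and $m=\E[X\mid Y_1,\dots,Y_h]$. Let $Y'$ be the average of $Y_1,\dots,Y_h$, and let $Y''$ be the average of the other $Y_i$. By symmetry,
\[
 \|Y''-Y'\|^2=\bigl(\E Y_1^2-\E[Y_1Y_2]\bigr)\Bigl(\frac1h+\frac1{d-h}\Bigr)\le\frac9d .
\]
The variable $X-m$ has norm at most $1$ and is orthogonal to $Y'$. Hence
\begin{equation}\label{eq:qsummary}
 |g-\E[mY_d]|=\bigl|\E[(X-m)(Y''-Y')]\bigr|\le3/\sqrt d .
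\end{equation}

\paragraph{An experiment on a star.}
Let a centre $v$ and leaves $1,\dots,d$ each prepare $\Omega$ and put their messages in random order. Each of them measures $\ell$ on its first $h$ messages and computes $m$ from the outcomes. This gives independent copies $m_v,m_1,\dots,m_d$ of $m$. Leaf $j$ then sends its last message to port $j$ of the centre, and the centre produces its output $\sigma$ as in the algorithm. The measurements act on disjoint registers, so their outcomes have a joint law.

Averaging over the leaves turns $F$ into $F_0$. Hence $\E[\sigma\mid m_v]=m_v$. Next, average over all leaves but $j$ and over the memory of $v$. This turns $F$ into a constant plus $\ell_j$, acting on the last message of leaf $j$. The constant is uncorrelated with $m_j$. Summing over $j$, we find that $S=d^{-1/2}\sum_j(m_j-\E m)$ satisfies
\[
 \E[\sigma S]=\E[(m-\E m)Y_d]=\E[mY_d].
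\]
Now apply Lemma~\ref{lem:gauss} and \eqref{eq:J} conditionally on $m_v$, and then use \eqref{eq:jensen}:
\[
 |\E[\sigma S]|\le\sd(m)\,\E J(m)+2/\sqrt d\le C_1+2/\sqrt d .
\]
By \eqref{eq:qsummary} we have $|g|\le C_1+5/\sqrt d$. Substituting this in \eqref{eq:qlead} gives $\Pr[\sigma_u\ne\sigma_v]\le1/2+C_1/\sqrt d+6/d$. \qed

\end{document}
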